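# LOBPCG II CAN STALL FOREVER, EVEN WITH THE EXACT PRECONDITIONER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knyazev's paper on the locally optimal block preconditioned conjugate gradient (LOBPCG) method contains two block algorithms. It proves a convergence estimate for the first and leaves the analysis of the cheaper second one, LOBPCG II, open. We show that the estimate does not extend to LOBPCG II with any convergence factor. Our counterexamples use exact arithmetic, block size two, and either the exact preconditioner or, for a standard eigenproblem, no preconditioner. For every problem with a simple extreme eigenvalue and at least five distinct eigenvalues, every neighborhood of the solution contains an open set of starting pairs from which the second vector approaches a cycle of two orthogonal noneigenvectors. On a family of diagonal model problems with Gaussian initial guesses, the probability of this failure tends to one as first the dimension and then the spectral separation grow. Orthogonalizing the search directions against the current block restores local convergence for every block size and every positive definite preconditioner, provided that a gap follows the wanted eigenvalues.

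**Key words.** symmetric eigenvalue problems, preconditioning, LOBPCG, stagnation, periodic orbits

**AMS subject classifications.** 65F15, 65N25

## 1. Introduction.

Let $A$ and $B$ be real symmetric $n$-by-$n$ matrices, with $A$ positive definite. We seek the $m$ largest of the eigenvalues $\mu_1\ge\dots\ge\mu_n$ of the pencil $B-\mu A$, using a symmetric positive definite preconditioner $T$.

Knyazev [6] proposes two block methods for this task. Algorithm 5.1 of [6], now simply called LOBPCG, solves one Rayleigh–Ritz problem of size $3m$ per step. If its Ritz values satisfy $\mu_j>\mu_j^{(k)}>\mu_{j+1}$, $j=1,\dots,m$, then by [6, Theorem 5.1]

$$\frac{\mu_j-\mu_j^{(k+1)}}{\mu_j^{(k+1)}-\mu_{j+1}}\le q_j^2\,\frac{\mu_j-\mu_j^{(k)}}{\mu_j^{(k)}-\mu_{j+1}},\qquad q_j=1-\frac{2}{\kappa(TA)+1}\,\frac{\mu_j-\mu_{j+1}}{\mu_j-\mu_n}. \tag{1.1}$$

Algorithm 5.2 of [6], LOBPCG II, instead solves $m$ problems of size three and one of size $m$. In the reported experiments it matches LOBPCG except on tight clusters, and it is recommended for mesh eigenproblems. Its convergence theory is left open.

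Later estimates, e.g., [2, 7, 8, 9], treat fixed-step iterations or trial subspaces containing the whole current block, and do not cover LOBPCG II. The failures of LOBPCG studied in [3, 5] are effects of rounding. The method closest to LOBPCG II is that of Vecharynski, Yang, and Pask [10], which also updates columns separately but first projects the search directions. We know of no earlier convergence proof or counterexample for LOBPCG II itself.

We prove that LOBPCG II can fail with $\kappa(TA)=1$, well-separated eigenvalues, and no rounding. The search direction of the second column can acquire a component along the first eigenvector, which the final Rayleigh–Ritz step does not remove. A symmetry between consecutive orthogonality conditions then makes the iteration nearly periodic. A symmetry of this kind also underlies the two-step patterns of Akaike [1] and Forsythe [4]. There the normalized errors of a convergent method alternate, whereas here the approximations themselves do.

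Section 2 states the method. Section 3 gives a sufficient condition for permanent stagnation. Section 4 verifies it arbitrarily near the solution, and section 5 verifies it for random initial guesses. Section 6 shows that the projection used in [10] restores local convergence. None of our negative results concerns the standard LOBPCG method.

## 2. The LOBPCG II method.

Write $\mu(x)=(x,Bx)/(x,Ax)$.

> **ALGORITHM 2.1. LOBPCG II** [6, Algorithm 5.2].
>
> Given $x_1,\dots,x_m$, set all $p_j=0$ and repeat:
> 1. For each $j$, form $w_j=T(Bx_j-\mu(x_j)Ax_j)$.
> 2. For each $j$, find a maximizer $\hat x_j=\tau_jx_j+\alpha_jw_j+\gamma_jp_j$ of $\mu$ on $\operatorname{span}\{x_j,w_j,p_j\}$, and replace $p_j$ by $\alpha_jw_j+\gamma_jp_j$.
> 3. Replace $x_1,\dots,x_m$ by the Ritz vectors on $\operatorname{span}\{\hat x_1,\dots,\hat x_m\}$, ordered by decreasing Ritz value.

Only the directions of these vectors matter. In [6] the scaling is $\alpha_j=1$, which gives the same iteration whenever it is defined.

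We consider $m=2$ in two cases.

* *Exact preconditioning:* $T=A^{-1}$. We use the variable $A^{1/2}x$ and put $H=A^{-1/2}BA^{-1/2}$.
* *No preconditioning:* $B=T=I$. We put $H=-A$.

In both cases the method maximizes $\rho$ using the residual $r$, where

$$\rho(x)=(x,Hx)/(x,x),\qquad r(x)=Hx-\rho(x)x.$$

Shifts and positive scalings of $H$ have no effect, so we assume $\|H\|\le1$. Then $\|r(x)\|\le\|x\|$, and $r$ is Lipschitz with an absolute constant. Through section 5, angles refer to these coordinates, $\mu_j$ denotes the eigenvalues of $H$, the eigenvalue $\mu_1$ is simple, and $u$ is its unit eigenvector.

From now on subscripts count steps. The two columns after $k$ steps are $x_k$ and $y_k$. They are obtained from the intermediate vectors $\hat x_k$ and $z_k$, and $p_k$ is the search direction of the second column. Thus

$$y_k=z_k-\frac{(z_k,x_k)}{(x_k,x_k)}\,x_k \tag{2.1}$$

whenever the right-hand side is nonzero.

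We say that a run **stalls** if the block keeps rank two, $x_k$ converges in direction to $u$, and $y_{2k}$ and $y_{2k+1}$ converge in direction to two orthogonal vectors, neither of which is an eigenvector. In that case

$$\limsup\rho(y_k)<\mu_2,\qquad \liminf\|r(y_k)\|/\|y_k\|>0.$$

The first column always does at least as well as steepest ascent, however degeneracies in its own trial subspace are resolved. If $\rho(x_k)>\mu_2$, put $\delta_k^2=(\mu_1-\rho(x_k))/(\rho(x_k)-\mu_2)$. Expansion in eigenvectors and (1.1) with $m=1$ give

$$\tan\angle(x_k,u)\le\delta_k,\qquad \delta_{k+1}\le\Big(1-\frac{\mu_1-\mu_2}{3}\Big)\delta_k. \tag{2.2}$$

These inequalities also hold for inexact preconditioners with $\kappa(TA)\le2$.

## 3. A trap for the second column.

When $z_k$ and $p_k$ are not orthogonal to $u$, we scale them so that

$$z_k=u+s,\qquad p_k=u+s+v,\qquad s,v\perp u.$$

We call $(s,v)$ the *state* at step $k$, denote the next state by $(s^+,v^+)$, and write $\delta=\delta_k$.

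For $s\perp u$ with $r(s)\ne0$, let $H_s$ be the compression of $H$ to $\operatorname{span}\{s,Hs\}$, and put

$$\theta_s=\rho(u+s),\qquad \chi_s(t)=\det(t-H_s).$$

Both roots of $\chi_s$ are at most $\mu_2$. We also put

$$c=(s,v),\qquad D=|((\theta_s-H)s,v)|+|((\theta_s-H)s,Hv)|.$$

**LEMMA 3.1.** *Let $\delta=0$, $r(s)\ne0$, and $\theta_v>\mu_2$. Then $D^+=0$. If also $D=0$, then*

$$s^+=v+as+\alpha r(s),\qquad v^+=(1-a)s,\qquad c^+=(1-a)\frac{\chi_s(\theta_s)}{\chi_s(\theta^+)}\,c, \tag{3.1}$$

*where $\theta^+=\theta_{s^+}$ and, with $h=\|r(s)\|/\|s\|$,*

$$
\begin{aligned}
a&=-\frac{(\theta^+-\theta_s)c}{\|s\|^2}\cdot\frac{\theta^++\theta_s-\operatorname{tr}H_s}{\chi_s(\theta^+)},\\
\alpha&=-\frac{(\theta^+-\theta_s)c}{\|r(s)\|^2}\cdot\frac{h^2+(\theta_s-\rho(s))(\theta^+-\rho(s))}{\chi_s(\theta^+)}.
\end{aligned}\tag{3.2}
$$

*Proof.* By (2.1), $y_k=s$, so the trial subspace is $\operatorname{span}\{s,r(s),u+v\}$. Its largest Ritz value satisfies $\theta^+\ge\theta_v>\mu_2$. Hence it is simple, and its Ritz vector can be written $u+v+d$ with $d=as+\alpha r(s)$. This vector equals $p_k+(a-1)s+\alpha r(s)$. Therefore $p_{k+1}=p_k+\alpha r(s)$ and $v^+=(1-a)s$.

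Let $P$ be the orthogonal projector onto $\operatorname{span}\{s,Hs\}$. The Galerkin condition $P(\theta^+-H)(v+d)=0$ gives $D^+=0$ and

$$(\theta^+-H_s)d=-(\theta^+-\theta_s)Pv-P(\theta_s-H)v. \tag{3.3}$$

Suppose $D=0$. By the symmetry of $H$, the last term vanishes. Moreover, $(r(s),v)=(\theta_s-\rho(s))c$. In the orthonormal basis $s/\|s\|$, $r(s)/\|r(s)\|$, we thus have

$$H_s=\begin{pmatrix}\rho(s)&h\\h&\rho(r(s))\end{pmatrix},\qquad Pv=\frac{c}{\|s\|}\begin{pmatrix}1\\(\theta_s-\rho(s))/h\end{pmatrix}.$$

Solving (3.3) gives (3.2). Finally, $c^+=(1-a)(c+a\|s\|^2)$ and

$$\chi_s(\theta^+)-\chi_s(\theta_s)=(\theta^+-\theta_s)(\theta^++\theta_s-\operatorname{tr}H_s),$$

which completes (3.1). $\square$

Thus, when $\delta=D=c=0$, a step merely exchanges $s$ and $v$. To study the stability of this cycle, define

$$N=\|s\|^2+\|v\|^2,\qquad R=\min\{\|r(s)\|,\|r(v)\|\},\qquad \lambda(s,v)=\frac{\chi_s(\theta_s)}{\chi_s(\theta_v)}.$$

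In the rest of this section, $O(\cdot)$ and $C$ involve constants depending only on the margin $\gamma>0$. In particular, they do not depend on $n$.

**LEMMA 3.2.** *Let $\theta_s,\theta_v\ge\mu_2+\gamma$ and $R>0$. If $\delta/R$ is sufficiently small in terms of $\gamma$, then the next state is defined and $D^+=O(\delta/R)$. If $\eta=(\delta+D)/R$ is also sufficiently small, then, for some $a=O(N|c|/\|s\|^2)$,*

$$s^+=v+O\Big(\frac{N|c|}{\|r(s)\|}+\eta\Big),\qquad v^+=(1-a)s+O(\eta), \tag{3.4}$$

$$c^+=\lambda(s,v)\,c\,\Big[1+O\Big(\frac{N|c|}{\|s\|^2}+\frac{N|c|}{\|r(s)\|}\Big)\Big]+O(\eta). \tag{3.5}$$

*Proof.* The assumption gives $\|s\|^2,\|v\|^2\le2/\gamma$. By (2.1), $y_k=s+O(\delta)$. Hence the unit vectors along $y_k$ and $r(y_k)$ differ by $O(\delta/R)$ from those along $s$ and $r(s)$.

The latter two vectors, together with $p_k$, form a basis with bounded condition number. The largest Ritz value on their span is at least $\mu_2+\gamma$, and the other two are at most $\mu_2$. Consequently the coefficients of the maximizer, and with them the next state, differ by $O(\delta/R)$ from their values for $\delta=0$. This proves the bound on $D^+$ and reduces the rest to $\delta=0$.

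For $\delta=0$, equation (3.3) holds. Its last term is $O(D/R)$, and the displayed formula for $Pv$ holds up to $O(D/R)$. So (3.1) holds up to $O(\eta)$, with $a$ and $\alpha$ defined by (3.2).

Since $\theta_s$ and $\theta^+$ lie in $[\mu_1-2N,\mu_1]$ and $\chi_s(\theta^+)\ge\gamma^2$, we obtain (3.4). Finally, $\theta^+-\theta_v=O(\|s^+-v\|)$. Replacing $\theta^+$ by $\theta_v$ in (3.1) therefore gives (3.5). $\square$

The next lemma uses the two-step multiplier $\Lambda$ and a relative measure $E$ of the size of $c$:

$$\Lambda=\lambda(s,v)\lambda(v,s),\qquad E=W|c|,\qquad W=\frac1{\|r(s)\|\,\|r(v)\|}+\frac1{\|s\|^2}+\frac1{\|v\|^2}.$$

**LEMMA 3.3.** *For all $\gamma,\beta>0$ there is $\varepsilon_0>0$ with the following property. Suppose that at some step $R>0$ and*

$$\theta_s,\theta_v\ge\mu_2+\gamma,\qquad \Lambda\le1-\gamma N,\qquad E\le\varepsilon_0,\qquad \delta+D\le\varepsilon_0R^4. \tag{3.6}$$

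*Then the run stalls. From that step on, the second column is alternately within angle $\beta$ of $s$ and of $v$.*

*Proof.* Renumber the given step as zero. Unsubscripted quantities refer to it. Define

$$\Phi(s)=\big(\log\|s\|,\ \log\|r(s)\|,\ s/\|s\|,\ r(s)/\|r(s)\|\big),$$

$$m_k=\|\Phi(s_{k+1})-\Phi(v_k)\|+\|\Phi(v_{k+1})-\Phi(s_k)\|.$$

Fix a sufficiently small $b>0$, depending on $\gamma$ and $\beta$. We prove by induction on $K$ that

$$\sum_{k<K}m_k\le b,\qquad \max_{k\le K}E_k\le b. \tag{3.7}$$

Assume (3.7). For $k\le K$, the quantities $N_k,R_k,W_k$ are within a factor two of $N,R,W$, and the margin in Lemma 3.2 is at least $\gamma/2$. Also $\mu_1-\mu_2\ge\gamma$. For small $\varepsilon_0$, that lemma applies at all these steps. Together with (2.2), it gives

$$\sum_{k\le K}\eta_k\le C(\delta+D)/R^2\le C\varepsilon_0R^2,\qquad m_k\le C(NE_k+\eta_k/R). \tag{3.8}$$

To control the multipliers, write

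$$\lambda(s,v)=1+(\theta_s-\theta_v)\frac{\theta_s+\theta_v-\operatorname{tr}H_s}{\chi_s(\theta_v)},\qquad \theta_s=\mu_1-\frac{(s,(\mu_1-H)s)}{1+\|s\|^2}.$$

The difference $\theta_s-\theta_v$ is $O(N)$. Changing $\Phi(s)$ and $\Phi(v)$ by at most $b$ changes this difference by $O(Nb)$, and the fraction multiplying it by $O(b)$. Thus $\lambda(s_k,v_k)$ is alternately within $O(Nb)$ of $\lambda(s,v)$ and of $\lambda(v,s)$.

The bracket in (3.5) is also $1+O(Nb)$. For small $b$ it follows that $|c_1|\le C(|c_0|+\eta_0)$ and

$$|c_{k+2}|\le(1-\gamma N/2)|c_k|+C(\eta_k+\eta_{k+1}),\qquad k<K.$$

Iterating and summing these inequalities, and using (3.8) and $W\le3/R^2$, we get

$$\max_{k\le K+1}W|c_k|+N\sum_{k\le K+1}W|c_k|\le C\varepsilon_0.$$

By (3.8), $\sum_{k\le K}m_k\le C\varepsilon_0$, and then $E_{K+1}\le C\varepsilon_0$. A sufficiently small $\varepsilon_0$ closes the induction.

Since $\sum m_k<\infty$, both $\Phi(s_{2k})$ and $\Phi(s_{2k+1})$ converge. The limits of $s_{2k}$ and $s_{2k+1}$ therefore have nonzero residuals. They are orthogonal because $c_k\to0$. The assertions follow from $y_k=s_k+O(\delta_k)$. $\square$

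## 4. Failure near the solution.

**THEOREM 4.1.** *Consider LOBPCG II with $m=2$ and either $T=A^{-1}$ or $B=T=I$. Suppose that $\mu_1$ is simple and that there are at least five distinct eigenvalues. Let $u_1=u,u_2,\dots,u_5$ be unit eigenvectors for the five largest distinct eigenvalues.*

*For every $\varepsilon>0$, every neighborhood of $(u_1,u_2)$ contains a nonempty open set of starting pairs for which the run stalls and*

$$\angle\big(y_k,\operatorname{span}\{u_3,u_4,u_5\}\big)\le\varepsilon\qquad\text{for all }k\ge1. \tag{4.1}$$

Thus an arbitrarily accurate approximation to $u_2$ is lost in one step and never recovered.

*Proof.* Denote the five eigenvalues by $t_1>\dots>t_5$. We may decrease $\varepsilon$ as needed. For parameters $b,\omega\in(0,1)$, set

$$y_0=u_2-\varepsilon u,\qquad y_*=bu_2+u_3+\omega(u_4+u_5).$$

*The first step.* The second trial subspace is $\operatorname{span}\{u,u_2\}$, so $z_1=u$ and $p_1=u+\varepsilon u_2$. Consequently $x_1=u$, and $y_1$ is the component of $\hat x_1$ orthogonal to $u$.

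We can make $y_1$ arbitrarily close in direction to $y_*$, with $x_0$ arbitrarily close to $u$. To see this, put $M=t_1-H$. The function

$$\vartheta\mapsto\sum_{i=2}^5\frac{(t_1-t_i)^2(y_*,u_i)^2}{1-\vartheta(t_1-t_i)}$$

has a zero between its poles $1/(t_1-t_3)$ and $1/(t_1-t_2)$. At this zero, $e=(I-\vartheta M)^{-1}y_*$ satisfies $(e,M^2e)=\vartheta(e,M^3e)$. Since

$$\rho(u+d)=t_1-(d,Md)+O(\|d\|^4)\qquad(d\perp u),$$

steepest ascent from $x_0=u+\sigma e$ gives, as $\sigma\to0$,

$$\hat x_1=u+\sigma(e-\vartheta Me)+O(\sigma^2)=u+\sigma y_*+O(\sigma^2).$$

*The second step.* First suppose that $y_1=y_*$. We examine the state $(s,v)$ at step two as $\omega\to0$, with $b$ and $\varepsilon$ fixed. Below, $C$ depends only on $H$.

Let $L=\operatorname{span}\{y_*,Hy_*\}$. We have $\theta_s\ge\rho(p_1)\ge(t_1+t_2)/2$. As in Lemma 3.1,

$$s\in\varepsilon u_2+L,\qquad (\theta_s-H)s\perp L,\qquad v=\frac{(\varepsilon u_2-s,y_*)}{\|y_*\|^2}\,y_*. \tag{4.2}$$

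In particular, $\delta=D=0$.

Put $\varphi(t)=(t-t_3)/(t_2-t_3)$ and $f=\varphi(t_4)u_4+\varphi(t_5)u_5$. Both coefficients of $f$ are nonzero. The plane $L$ contains $\varphi(H)y_*=bu_2+\omega f$ and tends to $\operatorname{span}\{u_2,u_3\}$. Hence (4.2) gives

$$s=-\frac{\varepsilon\omega}{b}\,(f+o(1)),\qquad v=\frac{\varepsilon b}{1+b^2}\,(bu_2+u_3)+o(1). \tag{4.3}$$

It follows that $\theta_s\to t_1$ and

$$\frac{\chi_s(t)}{\chi_v(t)}\to\frac{(t-t_4)(t-t_5)}{(t-t_2)(t-t_3)}.$$

The logarithmic derivative of the limit is bounded above by a negative constant on $(t_2,t_1]$. The number $\Lambda$ is the value of $\chi_s/\chi_v$ at $\theta_s$ divided by its value at $\theta_v$, and

$$t_1-\theta_v\ge(t_1-t_2)\|v\|^2/(1+\|v\|^2).$$

So there is $\gamma>0$, depending only on $H$, for which the first two conditions in (3.6) hold strictly once $\omega$ is small.

To bound $E$, let $\pi(t)=(t-t_2)(t-t_3)$. The polynomial $\pi(\theta_s)-\pi(t)$ is $\theta_s-t$ times a linear polynomial. Thus (4.2) implies

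$$\pi(\theta_s)(s,y_*)=(s,\pi(H)y_*),$$

and so $|c|\le C\varepsilon b\omega\|s\|$. By (4.3), $\|r(s)\|/\|s\|$ and $\|r(v)\|$ have positive limits. Therefore $|c|/(\|r(s)\|\|r(v)\|)$ and $|c|/\|v\|^2$ tend to zero, and

$$\limsup_{\omega\to0}E\le Cb^2.$$

*Choice of parameters.* Take $\varepsilon_0$ from Lemma 3.3 with $\beta=\varepsilon/3$. Choose $b<\varepsilon/3$ with $Cb^2<\varepsilon_0$, then $\omega$ small, and then $\sigma$ small. All conditions in (3.6) now hold strictly at step two.

The first step and the state at step two depend continuously on the starting pair near this choice, since the bases involved are independent and the relevant Ritz values are simple. Also $\delta_2\le\delta_1$. Hence (3.6) holds on an open neighborhood. Lemma 3.3 and (4.3) complete the proof. $\square$

For inexact preconditioners the same argument bounds the length of the stagnation from below.

**COROLLARY 4.2.** *For every pencil as in Theorem 4.1, every $\varepsilon>0$, and every neighborhood of the solution, there are $c_0>0$ and a nonempty open set of starts in that neighborhood with the following property. For every $T$ with $1<\kappa(TA)\le2$, inequality (4.1), with angles in the $A$-inner product, holds for $1\le k\le c_0/(\kappa(TA)-1)$.*

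*Proof.* Write $\kappa=\kappa(TA)$. By decreasing $c_0$, we may assume that $\kappa-1$ is small. Scale $T$ so that $\|A^{1/2}TA^{1/2}-I\|\le\kappa-1$. By continuity, (3.6) still holds at step two on a small open set of starts, with $R$ bounded below.

The direction of the residual changes by $O(\kappa-1)$ under preconditioning. So Lemma 3.2 holds with $\kappa-1$ added to $\delta/R$ and to $\eta$. This adds at most $C(K+1)(\kappa-1)/R$ to the sum in (3.8). The induction (3.7) continues as long as this term is at most $\varepsilon_0R^2$. $\square$

## 5. Model problems with random initial guesses.

The open sets in Theorem 4.1 may be small. We now show that failure can be the typical outcome. As in the benchmark of [6, section 6], we take $B=I$, a diagonal $A$, and Gaussian initial guesses.

Fix $0<\mu<1$ and a nonincreasing summable sequence of positive numbers $\nu_3,\nu_4,\dots$, for example $\nu_i=i^{-2}$ or $i^{-4}$. For small $\zeta>0$, let

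$$H=\operatorname{diag}(1,\mu,\zeta\nu_3,\dots,\zeta\nu_n),$$

and let $u_1,u_2$ be the first two coordinate vectors.

**THEOREM 5.1.** *Let $B=I$ and either* (a) *$A=H^{-1}$, $T=A^{-1}$, or* (b) *$A=2I-H$, $T=I$. Start LOBPCG II from two independent standard Gaussian vectors. Fix $\varepsilon>0$, and let $P(\zeta,n)$ be the probability that the run stalls and that each of $y_2,y_4,y_6,\dots$ makes an angle at least $\pi/2-\varepsilon$ with $\operatorname{span}\{u_1,u_2\}$. Then*

$$\lim_{\zeta\to0}\ \liminf_{n\to\infty}P(\zeta,n)=1.$$

*In case* (b), *this remains true if a Rayleigh–Ritz step is first applied to the starting block.*

These problems are very easy for LOBPCG: in case (a), the factor $q_2$ in (1.1) is $O(\zeta)$.

*Proof.* We embed all vectors in $\ell^2$ and write $[a_1;a_2;w]$ for the first two coordinates and the tail. Let $G=\operatorname{diag}(\nu_3,\nu_4,\dots)$. Put $\iota=1/2$ in case (a), $\iota=0$ in case (b), and $\sigma=\zeta^{1-\iota}$. In both cases $\sigma^2\le\zeta\le\sigma$.

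*The first step.* In the coordinates of section 2, the starting vectors are truncations of $H^{-\iota}g_j$, where $g_1,g_2$ are independent Gaussian sequences. Using the infinite diagonal matrix $H$, put $b_j=H^{1-\iota}g_j$. Almost surely $b_j\in\ell^2$.

For either starting vector $x$ and fixed $\zeta$, we have $\|x\|\to\infty$ and $\rho(x)\|x\|\to0$ in probability as $n\to\infty$. Indeed, the last quantity is of order $n^{-1/2}$ in case (b). In case (a) it is at most of order $(n\nu_{\lceil n/2\rceil})^{1/2}$, which tends to zero by summability and monotonicity.

Thus $r(x)\to b_j$, and the compression of $H$ to the first trial plane tends to $\operatorname{diag}(0,\rho(b_j))$. With probability tending to one, after suitable scaling,

$$\text{the intermediate vector and search direction of column }j\text{ are within }\zeta^2\text{ of }b_j. \tag{5.1}$$

It suffices to show, for almost every $(g_1,g_2)$ and all sufficiently small $\zeta$, that every run satisfying (5.1) has the asserted behavior. Below, $O(\cdot)$ and $o(\cdot)$ refer to $\zeta\to0$. They may depend on the fixed sequences, on $\mu$, and on the step number, but not on $n$.

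The plane $\operatorname{span}\{b_1,b_2\}$ has a basis $[1;0;\sigma f_0]$, $[0;1;\sigma e]$, where $f_0$ and $e$ do not depend on $\zeta$. Define

$$t=\frac{(b_2,u_2)}{(b_2,u_1)},\qquad f=f_0-\frac{(f_0,e)}{(e,e)}e,\qquad g=Gf-\frac{(f,Gf)}{(f,f)}f.$$

Almost surely the first two coordinates of each $b_j$ are nonzero, and $e,f,Gf$ are linearly independent. For the latter assertion, condition on those coordinates. After clearing denominators, the Gram determinant is a nonzero polynomial in the Gaussian tails. Consequently $g\ne0$, the line $e+\mathbb Rg$ misses the origin, and this line is orthogonal to $f$.

We prove by induction that, for every fixed odd $k$,

$$y_k=[O(\sigma^2);1;\sigma e_k],\qquad p_k=[1;t+o(1);\sigma d_k]. \tag{5.2}$$

Here $e_k$ and $d_k$ are bounded, $\operatorname{dist}(e_k,e+\mathbb Rg)=o(1)$, and the component of $d_k$ orthogonal to $e_k$ is $f+o(1)$. For every fixed even $k\ge2$, we prove

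$$
\begin{aligned}
y_k&=[O(\sigma^2\zeta);O(\sigma^2\zeta);\sigma f+o(\sigma)],\\
p_k&=[1;t+o(1);\sigma(f+te_{k-1})+o(\sigma)].
\end{aligned}\tag{5.3}
$$

In the basis above, both matrices of the first block Rayleigh–Ritz problem are diagonal up to $O(\sigma^2)$. This gives (5.2) for $k=1$, and also $x_1=[1;O(\sigma^2);O(\sigma)]$.

*A step from odd $k$.* By (5.2), the unit vector along $r(y_k)$ is

$$q=[0;0;-e_k/\|e_k\|]+O(\sigma).$$

The trial subspace contains $p_k-(p_k,u_2)y_k=u_1+O(\sigma)$. Its maximizer is therefore $z=u_1+O(\sigma)$, with Ritz value $\theta=1-O(\sigma^2)$. The coefficients of $z$ in the uniformly independent basis $p_k,y_k,q$ are $1+O(\sigma)$, $-t+o(1)$, and $O(\sigma)$.

The condition $(q,(\theta-H)z)=0$ shows that the tail of $z$ has component $o(\sigma)$ along $e_k$. Hence this tail is $\sigma f+o(\sigma)$.

The trial subspace also contains $Hy_k=[O(\sigma^2);\mu;O(\sigma\zeta)]$. The condition $(Hy_k,(\theta-H)z)=0$ gives $(z,u_2)=O(\sigma^4+\sigma^2\zeta)$. Thus

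$$z_{k+1}=[1;O(\sigma^2\zeta);\sigma f+o(\sigma)],\qquad p_{k+1}\parallel z_{k+1}+(t+o(1))y_k. \tag{5.4}$$

*A step from even $k$.* By (5.3),

$$r(y_k)=[O(\sigma^2\zeta);O(\sigma^2\zeta);\sigma\zeta(g+o(1))].$$

Let $q_1,q_2$ be the unit vectors along $y_k,r(y_k)$. Their tails tend to $f/\|f\|$ and $g/\|g\|$. Their first two coordinates are $O(\sigma\zeta)$ and $O(\sigma)$, respectively.

The compression of $H$ to their span is $o(1)$, whereas the largest Ritz value satisfies $\theta\ge\rho(p_k)>\mu$. We can therefore write the maximizer as $p_k+\tau q_1+\alpha q_2$. The Galerkin conditions give $\tau=-\sigma\|f\|+o(\sigma)$ and $\alpha=O(\sigma)$. Hence

$$
\begin{aligned}
z_{k+1}&=[1;t+o(1);\sigma(te_{k-1}+O(1)g)+o(\sigma)],\\
p_{k+1}&\parallel z_{k+1}+(1+o(1))y_k.
\end{aligned}\tag{5.5}
$$

*The first column.* By (5.1) and $(b_1,u_2)\ne0$, the trial subspace for $\hat x_2$ contains a vector $y'=y_1+O(\zeta^2)$. Subtracting an $O(\sigma^2)$ multiple of $y'$ from $Hx_1$ gives a vector within angle $O(\sigma\zeta)$ of $u_1$. So $\hat x_2=u_1+O(\sigma\zeta)$. The Galerkin condition with $y'$ improves its second coordinate to $O(\sigma^2\zeta)$.

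Since $\rho(x_2)\ge\rho(\hat x_2)$, equation (5.4) forces $x_2=\hat x_2+O(\zeta)(z_2-\hat x_2)$. Therefore

$$x_2=[1;O(\sigma^2\zeta);O(\sigma\zeta)].$$

Comparison with $Hx_2$ and monotonicity give $\delta_k=O(\sigma^2\zeta)$ for all $k\ge3$. Substituting these bounds and (5.4)–(5.5) into (2.1) completes the induction for (5.2)–(5.3).

For odd $k$, the Ritz relation $(y_k,(I-H)x_k)=0$ shows that the second coordinate of the normalized $x_k$ is $O(\sigma\delta_k)$. Comparison with $Hx_k$ gives $\delta_{k+1}=O(\sigma\delta_k)$. Thus $\delta_k=O(\zeta^{11})$ from some fixed step on.

*Entry into the trap.* By (5.4)–(5.5), the state at any fixed step $k\ge2$ consists, in alternating order, of two vectors

$$S=[0;O(\sigma^2\zeta);\sigma f+o(\sigma)],\qquad L=(t+o(1))[0;1;\sigma e'],$$

where $e'$ is bounded and within $o(1)$ of $e+\mathbb Rg$. Therefore

$$\frac{\|r(S)\|}{\sigma\zeta}\to\|g\|,\qquad \liminf_{\zeta\to0}\frac{\|r(L)\|}{\sigma}\ge|t|\mu\operatorname{dist}(e,\mathbb Rg)>0. \tag{5.6}$$

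The right-hand sides do not depend on $k$. Moreover, $\|r(L)\|=O(\sigma)$, $N\to t^2$, and

$$\theta_S\to1,\qquad \theta_L\to\frac{1+\mu t^2}{1+t^2}>\mu,\qquad \chi_S(\theta)\to\theta^2,\qquad \chi_L(\theta)\to\theta(\theta-\mu).$$

Substitution in the definition of $\Lambda$ yields

$$\Lambda\to\Lambda_*=\frac1{1+\mu t^2}<1.$$

Thus the first two conditions of (3.6) hold for small $\zeta$, with a margin $\gamma$ independent of $k$.

Since $R$ has exact order $\sigma\zeta\ge\zeta^2$, Lemma 3.2 gives $\delta+D=o(R^4)$ at every fixed step from some $k_0$ on. Expansion of the inner product shows that

$$(r(s),r(v))=(\theta_s-\rho(s))(\theta_s-\rho(v))c+O(D).$$

Hence $c=O(\sigma^2\zeta)$ at these steps. The bracket in (3.5) is then $1+o(1)$, so

$$c_{k+2}=\Lambda_*c_k+o(\sigma^2\zeta).$$

By (5.6),

$$\limsup_{\zeta\to0}E_{k_0+2j}\le C\Lambda_*^j,$$

with $C$ independent of $j$. Choose $j$ so that this bound is below the threshold of Lemma 3.3 for $\beta=\varepsilon/2$. For small $\zeta$, that lemma applies at step $k_0+2j$. Together with (5.3) for the earlier steps, it proves both stalling and the angle bound.

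*An initial Rayleigh–Ritz step in case* (b). In the limit $n\to\infty$, this step multiplies $(b_1,b_2)$ by an orthogonal eigenvector matrix of $((g_i,Hg_j))_{i,j}$. Their span is unchanged.

Let $K$ be the $2$-by-$2$ matrix of the first two coordinates of $g_1,g_2$. As $\zeta\to0$, the first two coordinates of the new $b_j$ tend to eigenvectors of $KK^T\operatorname{diag}(1,\mu)$. This matrix almost surely has nonzero off-diagonal entries, so none of these limiting coordinates vanishes. The proof applies with $t$ replaced by its limit. $\square$

In these runs, the angle between the intermediate vectors $\hat x_2$ and $z_2$ is $O(\sigma)$. The basis of the final Rayleigh–Ritz stage can therefore be arbitrarily ill-conditioned, contrary to the expectation in [6, section 5].

## 6. Restoring local convergence.

Following the projection idea of [10], modify Algorithm 2.1 as follows. Start from Ritz vectors. Before line 2, replace every $w_j$ and $p_j$ by its $A$-orthogonal projection onto the $A$-orthogonal complement of the current block. The sizes of all Rayleigh–Ritz problems are unchanged.

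**THEOREM 6.1.** *Let $m<n$, $\mu_m>\mu_{m+1}$, and let $T$ be symmetric positive definite. Put*

$$\epsilon_k=\sum_{j=1}^m(\mu_j-\mu_j^{(k)}),\qquad \xi=\frac1{\kappa(TA)}\frac{\mu_m-\mu_{m+1}}{\mu_m-\mu_n}.$$

*If $\epsilon_k$ is sufficiently small, the modified method satisfies*

$$\epsilon_{k+1}\le\Big(\frac{1-\xi}{1+\xi}\Big)^2\epsilon_k+O(\epsilon_k^2),$$

*uniformly in the directions $p_j$. In particular, it converges locally.*

*Proof.* Change variables so that $A=I$, and write $\epsilon=\epsilon_k$. Here subscripts again label columns. Let $x_j$ be the orthonormal Ritz vectors, with Ritz values $\rho_j$ and residuals $r_j$. Their span $X$ is within angle $O(\sqrt\epsilon)$ of the wanted invariant subspace, so $r_j=O(\sqrt\epsilon)$.

Let $B_\perp,T_\perp$ be the compressions of $B,T$ to $X^\perp$. Ky Fan's trace inequality gives $B_\perp\le(\mu_{m+1}+\epsilon)I$. Hence the matrices $M_j=\rho_j-B_\perp$ are uniformly positive definite, and

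$$\kappa(T_\perp M_j)\le1/\xi+O(\epsilon).$$

For $s_j\in X^\perp$ of size $O(\sqrt\epsilon)$, both Rayleigh–Ritz matrices in the basis $x_j+s_j$ are diagonal up to $O(\epsilon)$. The sum of the Ritz values is therefore

$$\sum_j\rho(x_j+s_j)+O(\epsilon^2)=\sum_j\big[\rho_j+2(r_j,s_j)-(s_j,M_js_j)\big]+O(\epsilon^2). \tag{6.1}$$

The wanted invariant subspace has a basis of this form. Thus

$$\epsilon\le\sum_j(r_j,M_j^{-1}r_j)+O(\epsilon^2).$$

Because both search directions lie in $X^\perp$, line 2 produces $x_j+s_j$ with $s_j\in X^\perp$ and $s_j=O(\|r_j\|)$. It does at least as well as a line search along $T_\perp r_j$. By the Kantorovich inequality, its gain is at least

$$\frac{4\xi}{(1+\xi)^2}(r_j,M_j^{-1}r_j)-O(\epsilon^2).$$

Summing in (6.1) proves the estimate. $\square$

## 7. Conclusion.

The results locate a limit of the theory in [6].

* Estimate (1.1) cannot be extended to LOBPCG II. With two columns and exact or no preconditioning, the method as stated is not locally convergent on any problem with a simple extreme eigenvalue and at least five distinct eigenvalues.
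* On the well-separated problems of section 5, Gaussian starts lead to permanent stagnation with probability tending to one.
* Projecting both search directions gives a local estimate that requires no separation among the wanted eigenvalues.

For general inexact preconditioners we have proved only the finite stagnation bound of Corollary 4.2. We also do not claim that this mechanism explains the plateau observed for a tight cluster in [6, Figure 5.4].
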